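# Mostly calibrated in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract** Stewart (2011) and Feinberg and Lambert (2015) give non-manipulable prequential tests that fail an informed forecaster only on a weak\* category I set of distributions. In total variation, however, these tests pass her only on a nowhere dense set. For binary outcomes, we construct a non-manipulable Borel prequential test whose exceptional set is contained in that of Feinberg and Lambert and is category I in both topologies. It is also category I relative to every convex set of distributions whose members' forecasts almost surely come to differ. Two limits apply to all Borel prequential tests. If the exceptional set is shy, the test is manipulable. If it is weak\* category I, an uninformed forecaster can pass with probability one on a residual set of realizations.

**Keywords** Testing forecasters · Calibration · Baire category · Blackwell games

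## 1 Introduction

A forecaster announces each day the probability that it will rain the next. A tester, who sees only these announcements and the weather, would like to learn whether the forecaster knows the distribution of the process. A test that uses only this information is called prequential. The best known is the calibration test, which compares announced probabilities with observed frequencies. An informed forecaster passes it (Dawid 1982). So does an uninformed forecaster who randomizes suitably, whatever the weather turns out to be (Foster and Vohra 1998). In this sense the test is manipulable.

The difficulty is not special to calibration. Following work by Sandroni (2003) and Olszewski and Sandroni (2008), Shmaya (2008) proved that a Borel prequential test is manipulable whenever it passes the informed forecaster for every distribution. A tester who is handed the whole distribution in advance can do better (Dekel and Feinberg 2006). She can even fail each uninformed strategy on a residual set of realizations (Olszewski and Sandroni 2009). Sandroni and Shmaya (2014) obtained a prequential counterpart for the class of exchangeable distributions.

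A second approach keeps the test prequential and gives up a small *exceptional set* of distributions, on which the informed forecaster may fail. Stewart (2011), with a likelihood test, and Feinberg and Lambert (2015), with a reference calibration test, made this set category I in the weak\* topology. Feinberg and Lambert caution that such a set need not be small in an intuitive sense. Indeed, both tests pass the informed forecaster only on distributions singular to one fixed distribution, and these form a nowhere dense set in total variation. For tests based on finitely many observations, Pomatto (2021) shows that separation in total variation from a single Bayesian prediction characterizes the testable classes of distributions. One might therefore suspect that a non-manipulable prequential test can pass "most" distributions only because the weak\* topology is coarse.

We show that this is not so. Our test passes the informed forecaster whenever the reference calibration test does, and it cannot be manipulated. Its exceptional set is category I in the weak\* topology, in total variation, and in every topology between them. The same holds relative to any convex set of distributions under whose members almost every realization reaches a history where two members forecast differently. One test serves for all these sets, from a line segment to the space of all distributions.

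The test starts from a reference distribution, which designates in each period a favored outcome. Call an occurrence of that outcome a *hit*. The binary digits of any forecast determine a sequence of deadlines, one for the first hit, one for the second, and so on. The forecaster must be calibrated in the ordinary sense. If there are infinitely many hits, she must in addition either pass the reference calibration test or make some forecast whose deadlines are met infinitely often. The informed forecaster simply tells the truth. A distribution bounds the waiting times between hits, and the deadlines of a generic number exceed any given bound infinitely often. A mixed strategy, in turn, bounds the deadlines that it generates, so it misses them when hits are rare enough.

For example, let the reference distribution predict a 30% chance of rain every day, and let the dry days be the hits. The reference calibration test fails a forecaster who correctly predicts 40% every day. Our test passes her, and it passes the informed forecaster of every other stationary process. Yet each uninformed strategy fails almost surely under some process with very rare dry days, under which the informed forecaster passes.

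We first bound the exceptional set, then verify that the informed forecaster passes, and then prove non-manipulability. The last two propositions rule out two further improvements for every Borel prequential test. The exceptional set of a non-manipulable test cannot be shy, which is the measure-theoretic analogue of category I. And if a test passes the informed forecaster on more than a weak\* category I set, some uninformed strategy passes it on a residual set of realizations. Thus the strong conclusion of Olszewski and Sandroni (2009) is unavailable prequentially, even after a category I set of distributions is given up.

## 2 Definitions

We use the model of Feinberg and Lambert (2015). The set of realizations is $\Omega=\{0,1\}^{\mathbb N}$, with the product topology. The set of finite histories is $\mathcal H$, the length of $h\in\mathcal H$ is $|h|$, and $\omega^t=(\omega_1,\dots,\omega_t)$. For $\mu\in\Delta(\Omega)$, write $\mu(h)$ for the probability of $h$ and $\mu(1|h)$ for the forecast after $h$. Forecasts after null histories are fixed by any Borel convention. Put $\mu_t(\omega)=\mu(1|\omega^{t-1})$. Borel subsets of $\Delta(\Omega)$ are those of the weak\* topology. The total variation distance is $\|\mu-\theta\|=\sup_A|\mu(A)-\theta(A)|$.

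A test $T:\Delta(\Omega)\times\Omega\to\{\mathrm{PASS},\mathrm{FAIL}\}$ is *prequential* if $T(\lambda,\omega)$ depends on $\lambda$ only through $(\lambda_t(\omega))_t$, and equals FAIL when $\lambda(\omega^t)=0$ for some $t$. It *passes the informed forecaster at* $\mu$ if $T(\mu,\omega)=\mathrm{PASS}$ for $\mu$-almost every $\omega$. The remaining distributions form the *exceptional set* $\mathcal E(T)$, which is Borel when $T$ is. A mixed strategy is a distribution $\eta\in\Delta(\Delta(\Omega))$. The test is *manipulable* if for each $\epsilon>0$ some $\eta$ passes with probability at least $1-\epsilon$ at every $\omega$.

A set is *category I* if countably many nowhere dense sets cover it, and *residual* if its complement is category I. Let $K\subseteq\Delta(\Omega)$ be convex. A topology on $K$ is *admissible* if it contains the relative weak\* topology and makes $s\mapsto(1-s)\mu+s\theta$ continuous on $[0,1]$ for all $\mu,\theta\in K$. The weak\* and total variation topologies are admissible, as is every topology between them.

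A history is *disputed in* $K$ if two members of $K$ give it positive probability and make different forecasts after it. The set $K$ is *disputed* if, for every $\mu\in K$, $\mu$-almost every realization has a prefix that is disputed in $K$. It suffices that two members of $K$ differ in their first forecast. In particular, $\Delta(\Omega)$ is disputed.

We recall the *reference calibration test* $R_\nu$. Fix a reference distribution $\nu$, positive numbers $\epsilon_n\to0$, and points $0=\beta_1<\dots<\beta_m<1$ with $m\ge2$. Let $\mathcal I_i=[\beta_i,\beta_{i+1})$ for $i<m$, and $\mathcal I_m=[\beta_m,1]$. Starting from $t_0=0$, let $t_n$ be the first period after $t_{n-1}$, if any, in which $|\lambda_t(\omega)-\nu_t(\omega)|<\epsilon_n$. Let $B_t$ indicate that $t$ is one of these periods, and let $C^i_t$ indicate that $\nu_t(\omega)\in\mathcal I_i$. The test requires that $\sum_tB_t=\infty$ and that
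$$
\frac{\sum_{t\le n}B_tC^i_t\,(\lambda_t(\omega)-\omega_t)}{\sum_{t\le n}B_tC^i_t}\longrightarrow0
$$
for each $i$ whose denominator diverges. By Proposition 2 of Feinberg and Lambert (2015), $R_\nu$ passes the informed forecaster on
$$
\mathcal D_\nu=\Big\{\mu:\ \liminf_t|\mu_t(\omega)-\nu_t(\omega)|=0\text{ for all }\omega\Big\}.
$$

The *favored outcome* in period $t$ is 1 if $\nu_t(\omega)\in\mathcal I_m$, and 0 otherwise. Let $e_t(\omega)$ be the probability that the reference forecast assigns to it. Then
$$
e_t\ge\kappa:=\min\{\beta_m,1-\beta_m\}>0 .
$$
Period $t$ is a *hit* if the favored outcome occurs. Let $r_n(\omega)$ be the period of the $n$th hit, with $r_n=\infty$ if there is none. Let $\Omega_\infty$ be the set of realizations with infinitely many hits.

For $x\in(0,1]$, let $\ell_n(x)$ be the place of the $n$th digit 1 in the non-terminating binary expansion of $x$. Put $\ell_n(0)=0$. The $n$th *deadline* of $x$ is
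$$
d_n(x)=\max\{n^2,\ell_n(x)\}.
$$
Deadlines have the following property.

**(D)** *If $I\subseteq[0,1]$ is a nondegenerate interval and $n$ is large enough, then for every integer $b\geq 1$ there is a nonempty open interval $J\subseteq I$ on which $d_n\ge b$.*

To see this, take a dyadic interval $[z,z+2^{-j}]\subseteq I$ and any $n>j$. The points of $J=(z,z+2^{-j-b})$ have zeros in places $j+1,\dots,j+b$, so their $n$th digit 1 comes later.

Say that $\lambda$ is *timely at* $\omega$ if either $\omega\notin\Omega_\infty$, or there is a period $t$ such that
$$
r_n(\omega)\le d_n(\lambda_t(\omega))\quad\text{for infinitely many }n .
$$
Say that $\lambda$ is *calibrated at* $\omega$ if, for each $i$ such that $\lambda_t(\omega)\in\mathcal I_i$ infinitely often, the average of $\lambda_t(\omega)-\omega_t$ over those periods tends to zero.

The *deadline calibration test* $T_\nu$ passes $\lambda$ at $\omega$ if all three of the following hold:

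1. $\lambda(\omega^t)>0$ for every $t$;
2. $\lambda$ is calibrated at $\omega$;
3. $\lambda$ passes $R_\nu$ at $\omega$, or $\lambda$ is timely at $\omega$.

This test is Borel and prequential.

We will use the calibration theorem in its martingale form (see Dawid 1982). If $Y_t\in\{0,1\}$ is adapted to a filtration $(\mathcal F_t)$ and $W_t\in\{0,1\}$ is predictable, then almost surely on $\{\sum_tW_t=\infty\}$,
$$
\frac{\sum_{t\le n}W_t\,(Y_t-E[Y_t\mid\mathcal F_{t-1}])}{\sum_{t\le n}W_t}\longrightarrow0. \tag{1}
$$

## 3 Results

Shmaya's (2008) theorem states that a Borel prequential test with an empty exceptional set is manipulable. Some distributions must therefore be given up. To bound those given up by $T_\nu$, let
$$
\mathcal M_\nu=\{\mu:\ \mu\text{ is timely at }\mu\text{-almost every }\omega\}.
$$
The proofs of Propositions 1 and 3 adapt a familiar contrast from set theory: Cohen reals are unbounded, whereas functions of a random real are bounded (see Bartoszyński and Judah 1995).

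We begin with the size of $\mathcal M_\nu$.

**Proposition 1** *For every reference distribution $\nu$, every disputed convex set $K\subseteq\Delta(\Omega)$ and every admissible topology on $K$, the set $K\setminus\mathcal M_\nu$ is category I in $K$.*

*Proof* For a history $h$ disputed in $K$, an integer $k\geq 1$ and a rational $q\in(0,1)$, let $F(h,k,q)$ be the set of $\mu\in K$ such that
$$
\mu(h)>0,\qquad\mu(\Omega_\infty)>q,\qquad\mu\big(r_n\le d_n(\mu(1|h))\big)\le q\quad\text{for all }n\ge k .
$$

These countably many sets cover $K\setminus\mathcal M_\nu$. Indeed, let $\mu\in K\setminus\mathcal M_\nu$. Since $K$ is disputed, there is a disputed history $h$ such that $\mu(Z)>0$, where $Z$ is the set of realizations extending $h$ at which $\mu$ is not timely. Note that $Z\subseteq\Omega_\infty$ and $\mu(h)>0$. Put $x=\mu(1|h)$. The event that $r_n\le d_n(x)$ infinitely often is contained in $\Omega_\infty\setminus Z$. By Fatou's lemma,
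$$
\limsup_n\mu\big(r_n\le d_n(x)\big)\le\mu(\Omega_\infty)-\mu(Z)<\mu(\Omega_\infty).
$$
Hence $\mu\in F(h,k,q)$ for some $k$ and $q$.

It remains to prove that $F=F(h,k,q)$ is nowhere dense. Let $V\subseteq K$ be an open set containing some $\mu\in F$. We find a nonempty open subset of $V$ that misses $F$.

As $h$ is disputed, some $\theta\in K$ has $\theta(h)>0$ and $\theta(1|h)\ne\mu(1|h)$. Put $\mu^s=(1-s)\mu+s\theta$. Choose $s_0\in(0,1)$ so that $\mu^s\in V$ and $\mu^s(\Omega_\infty)>q$ for all $s\in[0,s_0]$. The forecast $\mu^s(1|h)$ is continuous in $s$ and differs from $\mu(1|h)$ when $s>0$. Its values on $[0,s_0]$ therefore fill a nondegenerate interval $I$.

Fix $n\ge k$ large enough for (D). Since $r_n$ is finite on $\Omega_\infty$, there is an integer $b$ such that $\mu^s(r_n\le b)>q$ for $s=0$ and $s=s_0$. By linearity this holds for all $s\in[0,s_0]$. Take $J\subseteq I$ as in (D), and let
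$$
O=\{\pi\in K:\ \pi(h)>0,\ \pi(1|h)\in J,\ \pi(r_n\le b)>q\}.
$$
The event $\{r_n\le b\}$ depends on finitely many outcomes, so $O$ is weak\* open in $K$, and hence open. It contains some $\mu^s$ with $s\le s_0$, so it meets $V$. Every $\pi\in O$ has $d_n(\pi(1|h))\ge b$, and thus violates the last condition defining $F$. The set $O\cap V$ is as required. □

Some restriction on $K$ is needed, because a single exceptional distribution forms a convex set.

We turn next to the informed forecaster.

**Proposition 2** *For every $\nu$ we have $\mathcal E(T_\nu)\subseteq\mathcal E(R_\nu)\setminus\mathcal M_\nu$. In particular, $T_\nu$ passes the informed forecaster on $\mathcal D_\nu\cup\mathcal M_\nu$. The set $\mathcal M_\nu$ contains every distribution whose forecasts are bounded away from 0 and 1. If the reference forecasts are constant, it also contains every stationary distribution.*

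*Proof* Under $\mu$, almost surely no null history occurs, and by (1) $\mu$ is almost surely calibrated. If $\mu\notin\mathcal E(R_\nu)$ or $\mu\in\mathcal M_\nu$, the third requirement of $T_\nu$ also holds almost surely.

If the forecasts of $\mu$ lie in $[a,1-a]$ with $a>0$, then by (1) the hits almost surely have lower density at least $a$. Hence $r_n\le n^2$ for all large $n$, and $\mu$ is timely.

If the reference forecasts are constant, the hits are the occurrences of one fixed outcome. Under a stationary $\mu$, the ergodic theorem implies that almost surely this outcome either never occurs or has positive frequency. In both cases $\mu$ is timely. □

Although $T_\nu$ passes the informed forecaster on many more distributions than $R_\nu$ does, it still exposes every uninformed strategy. It does so on a weak\* dense set of distributions at which the informed forecaster passes.

**Proposition 3** *Fix $\nu$, a mixed strategy $\eta$ and a nonempty weak\* open set $V\subseteq\Delta(\Omega)$. There is a continuum of distributions $\mu\in V\cap\mathcal D_\nu$ such that $T_\nu$ fails the forecaster with $(\eta,\mu)$-probability one.*

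*Proof* Choose a nondecreasing function $f:\mathbb N\to\mathbb N$ such that
$$
\eta\Big(\Big\{\lambda:\ \max_{|h|\le n}d_n(\lambda(1|h))>f(n)\Big\}\Big)\le2^{-n}.
$$
By the Borel–Cantelli lemma, $\eta$-almost every $\lambda$ satisfies the following:
$$
\text{for every }h\in\mathcal H,\qquad d_n(\lambda(1|h))\le f(n)\ \text{ for all large }n. \tag{2}
$$

Choose a full-support distribution $\pi$ and $N\ge1$ such that $V$ contains every distribution agreeing with $\pi$ on the first $N$ outcomes. Choose periods $N<a_1<a_2<\cdots$ with $a_j>f(2j)$, and let $S=\{a_1,a_2,\dots\}$. For $A\subseteq S$, let $\mu^A$ follow $\pi$ in the first $N$ periods. In a period $t>N$, let its conditional probability of a hit be
$$
(1-2^{-t})e_t\quad\text{if }t\in A,\qquad\qquad2^{-t}e_t\quad\text{if }t\notin A .
$$
The distributions $\mu^A$ are distinct, have full support and lie in $V$. For $t\in A$ we have $|\mu^A_t-\nu_t|\le2^{-t}$ at every realization. So $\mu^A\in\mathcal D_\nu$ when $A$ is infinite.

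We claim that, for infinite $A$, the forecaster is almost surely not timely. Under $\mu^A$ there are almost surely infinitely many hits, because each period of $A$ is a hit with conditional probability at least $\kappa/2$. The number $L$ of hits outside $S$ is almost surely finite, by the Borel–Cantelli lemma. For $n>2L$,
$$
r_n\ge a_{n-L}>f(2(n-L))\ge f(n).
$$
Together with (2), this proves the claim.

To show that she also fails $R_\nu$, we let Nature randomize, as Feinberg and Lambert do. Draw $\lambda$ from $\eta$. Independently, form $A$ by tossing a fair coin for each element of $S$. Then draw $\omega$ from $\mu^A$. Let $Y_t$ indicate a hit in period $t$, and let $\mathcal F_t$ be generated by $\lambda$ and $\omega^t$. The coin for a period $t\in S$ is independent of $\mathcal F_{t-1}$. Hence, for every $t>N$,
$$
E[Y_t\mid\mathcal F_{t-1}]\le e_t/2\le e_t-\kappa/2. \tag{3}
$$

If $\sum_tB_t<\infty$, the forecaster fails $R_\nu$. Otherwise there is an $i$ such that $B_tC^i_t=1$ in infinitely many periods. By (1) and (3), the average of $e_t-Y_t$ over these periods almost surely has lower limit at least $\kappa/2$. In these periods $\nu_t-\omega_t$ equals $e_t-Y_t$ if $i=m$, and equals $-(e_t-Y_t)$ if $i<m$. Moreover, $\lambda_t-\nu_t\to0$ along them. The average of $\lambda_t-\omega_t$ therefore does not tend to zero, and again she fails $R_\nu$.

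By Fubini's theorem, almost every $A$ is infinite and makes the forecaster fail $T_\nu$ with $(\eta,\mu^A)$-probability one. A Borel set of coin sequences that has probability one has the cardinality of the continuum. □

Taking $K=\Delta(\Omega)$, which is complete in total variation, gives the following comparison.

**Corollary 1** *For every $\nu$, the Borel prequential test $T_\nu$ is non-manipulable, and its exceptional set is category I both in the weak\* topology and in total variation. The test $R_\nu$ passes the informed forecaster only on a set that is nowhere dense in total variation.*

*Proof* The first sentence follows from Propositions 1–3. For the second, fix any $\pi$, $N$ and $S$ as in the preceding proof, and let $\bar\mu$ be the average of the $\mu^A$. The argument from (3) onward shows that $R_\nu$ is failed whatever $\eta$ is. Thus every $\lambda$ fails $R_\nu$ with $\bar\mu$-probability one, and every $\mu\notin\mathcal E(R_\nu)$ has $\|\mu-\bar\mu\|=1$. The distributions at distance 1 from $\bar\mu$ form a closed set in total variation. This set has empty interior, since mixing in any positive amount of $\bar\mu$ leaves it. □

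The second conclusion also applies to Stewart's test. That test requires the squared differences between the forecasts and the reference forecasts to have an infinite sum. A distribution that is not singular to the reference violates this requirement with positive probability (Kabanov et al. 1977).

We now ask what more a Borel prequential test could achieve. By Propositions 1 and 2, the exceptional set of $T_\nu$ is category I in every disputed line segment. The next result implies that "category I" cannot be replaced there by "Lebesgue null". Its proof adapts the manipulation of random tests in Olszewski and Sandroni (2009, Proposition 4).

**Proposition 4** *Let $T$ be a Borel prequential test. Suppose there is a Borel probability $P$ on $[0,1)\times\Delta(\Omega)$ such that, for every $\rho\in\Delta(\Omega)$,*
$$
(1-s)\rho+s\theta\notin\mathcal E(T)\quad\text{for }P\text{-almost every }(s,\theta).
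$$
*Then $T$ is manipulable.*

*Proof* Let $T'$ pass $\lambda$ at $\omega$ if $\lambda(\omega^t)>0$ for all $t$, and $T((1-s)\lambda+s\theta,\omega)=\mathrm{PASS}$ for $P$-almost every $(s,\theta)$. This test is Borel. It is prequential, because the forecasts of $\lambda$ along $\omega$ determine the numbers $\lambda(\omega^t)$, and hence the forecasts of each mixture along $\omega$.

For $s<1$, $\rho$ is absolutely continuous with respect to $(1-s)\rho+s\theta$. The hypothesis and Fubini's theorem therefore give $\mathcal E(T')=\emptyset$. By Shmaya's theorem, for each $\epsilon>0$ some $\eta'$ passes $T'$ with probability at least $1-\epsilon$ at every $\omega$. Draw $\lambda$ from $\eta'$, draw $(s,\theta)$ independently from $P$, and report $(1-s)\lambda+s\theta$. This strategy passes $T$ with probability at least $1-\epsilon$ at every $\omega$. □

If $\mathcal E(T)$ is Lebesgue null in every disputed segment, the hypothesis holds. Take $s$ uniform, and let $\theta$ be i.i.d. with an independent uniform parameter. The hypothesis also holds if $\mathcal E(T)$ is shy in $\Delta(\Omega)$ in the sense of Anderson and Zame (2001). Their definition supplies, for any $\pi\in\Delta(\Omega)$, a random $\theta\in\Delta(\Omega)$ such that $(\pi+\theta)/2$ falls in each translate of $\mathcal E(T)$ with probability zero. Translating by $(\pi-\rho)/2$ gives the hypothesis with $s=1/2$.

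Our last result shows that the dense set in Proposition 3 cannot be made residual. For some strategy, the set of distributions under which failure is even possible is category I.

**Proposition 5** *Let $T$ be a Borel prequential test that passes the informed forecaster on a set that is not weak\* category I. There are a mixed strategy $\eta$ and a residual set $\Omega^*\subseteq\Omega$ such that the forecaster passes with $\eta$-probability one at every $\omega\in\Omega^*$. Consequently, she passes with $(\eta,\mu)$-probability one for a weak\* residual set of distributions $\mu$.*

*Proof* Like Shmaya (2008), we restrict forecasts to finite grids and study a Blackwell game. Rounding Nature's probabilities to a grid is no longer enough, because the result may be exceptional. We therefore give the forecaster occasional control of the outcomes in the game. We then show that on a generic realization she can do without that control.

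The first lemma is a variant of the block description of residual subsets of Cantor space (see Bartoszyński and Judah 1995). Put $\delta_h=2^{-|h|-1}$. Given finite sets $G(h)\subseteq(0,1)$, call $\mu$ a *grid distribution* if $\mu(1|h)\in G(h)$ for every $h$.

**Lemma 1** *There are an integer $N$, finite sets $G(h)\subseteq(0,1)$, a grid distribution $\gamma$, and for each $k\ge1$ an integer $k'>k$, with the following properties.*

*(a) If $|h|\ge N$, then $G(h)$ meets every closed subinterval of $[0,1]$ of length $\delta_h$.*

*(b) Let $\mu$ be a grid distribution. If for infinitely many $k$ we have $\mu(1|h)=\gamma(1|h)$ whenever $k\le|h|<k'$, then $\mu\notin\mathcal E(T)$.*

*Proof (Lemma 1)* The full-support distributions form a dense $G_\delta$ subset of $\Delta(\Omega)$, and their forecasts identify it homeomorphically with $(0,1)^{\mathcal H}$. The complement of $\mathcal E(T)$ is Borel and not category I. It is therefore residual in some box $Q=\prod_hQ_h$, where the $Q_h$ are nonempty open intervals and $Q_h=(0,1)$ for $|h|\ge N$. Choose dense open subsets $U_1\supseteq U_2\supseteq\cdots$ of $Q$ whose intersection misses $\mathcal E(T)$.

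Put $I_{h,0}=Q_h$. For $|h|\ge N$, put also $I_{h,i}=((i-1)\delta_h/2,\ i\delta_h/2)$ for $1\le i\le2/\delta_h$. Let $\mathcal Y=\prod_{h,i}I_{h,i}$, a Polish space. Given $k$ and a choice $\sigma$ of one index $\sigma(h)$ for each history with $|h|<k$, define $\phi_{k,\sigma}:\mathcal Y\to Q$ by
$$
\phi_{k,\sigma}(y)_h=\begin{cases}y_{h,\sigma(h)}&\text{if }|h|<k,\\ y_{h,0}&\text{if }|h|\ge k.\end{cases}
$$
This map is continuous and open, so $\phi_{k,\sigma}^{-1}(U_k)$ is open and dense. By Baire's theorem some $y$ belongs to all of these countably many sets. Let $G(h)$ consist of the numbers $y_{h,i}$, and let $\gamma(1|h)=y_{h,0}$. Part (a) holds because each interval in question contains some $I_{h,i}$.

For fixed $k$ there are finitely many points $\phi_{k,\sigma}(y)$, all in the open set $U_k$. So there is $k'>k$ such that $U_k$ contains every point of $Q$ that agrees with one of them at all histories shorter than $k'$. A grid distribution that follows $\gamma$ for $k\le|h|<k'$ is such a point. Since the $U_k$ decrease, (b) follows. □

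Consider now the following game between the forecaster and Nature, in which all past moves are observed. A *position* is a finite sequence of *steps*. Each step consists of a forecast, an outcome and a *mode*, which is either *blind* or *free*. The mode of a position is that of its last step, and the empty position is blind. At a position whose outcomes form the history $h$, the next step is chosen as follows.

- If the position is blind, the forecaster chooses a forecast in $G(h)$. Simultaneously, Nature chooses the outcome and the next mode.
- If the position is free, the forecaster chooses a forecast in $G(h)$, the outcome and the next mode.

The forecaster wins if the mode is eventually always blind. She also wins if both modes occur infinitely often and the forecasts and outcomes pass $T$. Otherwise she loses. The winning set is Borel, since $T$ can be evaluated at the product distribution whose marginals are the announced forecasts.

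**Lemma 2** *For every position $g_0$, every behavior strategy of Nature and every $\epsilon>0$, the forecaster has a reply that wins from $g_0$ with probability at least $1-\epsilon$.*

*Proof (Lemma 2)* At a blind position with history $h$, let $q$ be the probability with which Nature chooses outcome 1. If $|h|<N$, the forecaster announces $\gamma(1|h)$. Otherwise she announces the least $p\in G(h)$ in $[(1-\delta_h)q,\ (1-\delta_h)q+\delta_h]$. In that case
$$
p\ge(1-\delta_h)q,\qquad1-p\ge(1-\delta_h)(1-q). \tag{4}
$$
At a free position she announces $\gamma(1|h)$ and chooses outcome 1 with that probability. She returns the mode to blind exactly when the new position has one of the lengths $n_1<n_2<\cdots$, which we now select.

Let $n_0$ be the length of $g_0$. Given $n_0,\dots,n_{j-1}$, let $\tau_j$ be the least length, not below $n_{j-1}$, at which the position is free. Put $\tau_j=\infty$ if there is none. The distribution of $\tau_j$ does not depend on $n_j,n_{j+1},\dots$. Choose $k_j>n_{j-1}$ with
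$$
\Pr(k_j<\tau_j<\infty)\le\epsilon2^{-j},
$$
and put $n_j=k_j'$.

If some $\tau_j$ is infinite, the forecaster wins. With probability at least $1-\epsilon$, either this happens or the event $A=\{\tau_j\le k_j\text{ for all }j\}$ occurs. On $A$, the positions with lengths in $[k_j,k'_j)$ are free, and the position of length $k'_j$ is blind. So it suffices to show that the play almost surely passes $T$ on $A$.

Represent Nature's move as drawing the outcome first, and then drawing the mode by means of an auxiliary uniform variable. These variables are independent across periods and independent of the randomness used to draw outcomes. Condition on all of them. Let $h_0$ be the history of $g_0$. Each extension $h$ of $h_0$ now determines a position, and $A$ becomes a closed set of realizations. Let $\rho$ be the conditional distribution of the realization. Its forecasts are the numbers $q$ at blind positions and $\gamma(1|h)$ at free ones.

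Let $\lambda$ be the grid distribution that uses the forecasts recorded in $g_0$ along $h_0$, the forecaster's announcements at $h_0$ and its extensions, and the forecasts of $\gamma$ elsewhere. By (4) and the positivity of $\prod_{t\ge1}(1-2^{-t})$, there is a constant $c$ such that $\rho(h)\le c\lambda(h)$ for all $h$. Hence $\rho\le c\lambda$.

Obtain $\mu$ from $\lambda$ by substituting the forecasts of $\gamma$ at all histories with lengths in $\bigcup_j[k_j,k'_j)$. By Lemma 1, $\mu\notin\mathcal E(T)$. Along every realization in $A$, both $\mu$ and $\lambda$ make the forecasts announced in the play. They thus give equal probability to each prefix of such a realization. Since $A$ is closed, their restrictions to $A$ coincide. The subset of $A$ on which the play fails $T$ is $\mu$-null, hence $\lambda$-null, hence $\rho$-null. Integrating over the auxiliary variables proves the lemma. □

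We use Martin's (1998) theorem in the form given by Flesch and Solan (2024, Theorem 3.1 and Remark 2.2). Consider a two-player game with observed moves, finitely many actions at each position and a Borel winning set for player 1. Suppose that player 1's minmax value is 1 at every position. Then there is a function $v$ from positions to $[1/2,1]$ with the following property. Let $u(g)$ be the value of the one-shot zero-sum game at $g$ whose payoff is $v$ at the next position. If a profile of behavior strategies satisfies
$$
E[v(\text{next position})\mid g]\ge u(g)\quad\text{at every position }g, \tag{5}
$$
then player 1 wins from every $g$ with probability at least $u(g)$.

By Lemma 2, this applies to our game with the forecaster as player 1. Under (5), her conditional probability of winning never falls below $1/2$. By Lévy's zero–one law, *every profile satisfying* (5) *makes her win with probability one from every position.*

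At a blind position $g$, fix a mixed forecast $x(g)$ that is optimal in the one-shot game. Call a step from $g$ to $\tilde g$ *safe* if $v(\tilde g)\ge u(g)$. At a blind position, for each outcome and next mode, some forecast in the support of $x(g)$ makes the step safe. At each free position, fix a step that maximizes $v$; it is safe. These fixed steps lead from any free position to a blind one in finite time. Otherwise, optimal one-shot play would satisfy (5) and yet lose surely from that position.

**Lemma 3** *For each $n\geq 0$ there is a nonempty binary word $z_n$ such that every blind position of length $n$ has a continuation by safe steps that has outcomes $z_n$, visits a free position, and ends at a blind position.*

*Proof (Lemma 3)* There are finitely many blind positions of length $n$. Treat them in turn, starting with the empty word $z$. Extend the current position by safe steps that have outcomes $z$ and keep the mode blind. Add a safe step with outcome 0 and mode free. Then add the fixed safe steps until the mode is blind again. Replace $z$ by the outcomes of this entire extension, which begin with the old $z$.

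Let $z_n$ be the final word. The outcomes of each extension form a prefix of $z_n$. Complete each extension by safe steps that keep the mode blind. □

Fix one such continuation for each blind position, and call it the *script* of that position.

We can now define $\eta$. Put $b_0=0$ and $b_{i+1}=b_i+|z_{b_i}|$. Call the periods $b_i+1,\dots,b_{i+1}$ a *block*, and let $\zeta\in\Omega$ be the concatenation $z_{b_0}z_{b_1}\cdots$. Group consecutive blocks into *rounds*, with $2^j$ blocks in round $j$. Let $\Omega^*$ be the set of realizations that agree with $\zeta$ throughout infinitely many rounds. It is a dense $G_\delta$ set.

The forecaster selects one block in each round, uniformly and independently. She keeps track of a position of the game that records her actual forecasts and the actual outcomes. She supplies the modes herself, according to the following rules.

- By default the position $g$ is blind. She draws her forecast from $x(g)$, observes the outcome, and records the next mode as blind.
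- At the start of a selected block, she checks whether the outcomes agreed with $\zeta$ in all earlier blocks of the round. If so, she announces the forecasts of the current position's script and records its steps, for as long as the outcomes agree with it. When the script ends she returns to the default rule.
- If an outcome departs from a script, we say that an *accident* occurs. She records her forecast, the actual outcome and the mode blind. This is a legal step in either mode. She then returns to the default rule.

Making all the random draws in advance yields a random grid distribution. Let $\eta$ be its law.

Fix $\omega\in\Omega^*$. An accident occurs in round $j$ only if the selected block is the first block of the round in which $\omega$ differs from $\zeta$. This has probability at most $2^{-j}$, so almost surely there are finitely many accidents. Which blocks are scripted, and when accidents occur, depends only on $\omega$ and the selected blocks. Condition on a selection with finitely many accidents, and let $n$ be the end of a round after which there are none.

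From length $n$ on, the recorded position evolves as under a profile of behavior strategies. In a default period $t$, the forecaster plays $x(g)$, while Nature chooses $\omega_t$ and the mode blind. In a scripted period, the players take the next step of the script. This step is determined by the current position, which includes the position at the start of the block. At all other positions, let the forecaster play optimally in the one-shot game and let Nature play arbitrarily.

This profile satisfies (5), so the forecaster wins almost surely. She completes a script in every round in which $\omega$ agrees with $\zeta$, so both modes occur infinitely often. Winning therefore means passing $T$. This proves the first assertion.

For the second, write $\Omega^*=\bigcap_kO_k$ with each $O_k$ open and dense. Each set $\{\mu:\mu(O_k)>1-1/j\}$ is weak\* open. It is dense because it contains the distributions with finite support in $O_k$. Hence $\mu(\Omega^*)=1$ for a residual set of $\mu$, as observed by Dekel and Feinberg (2006). □

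## 4 Concluding remarks

The smaller exceptional set has a price. Stewart (2011) and Feinberg and Lambert (2015) also prove Bayesian statements, in which one prior exposes every uninformed strategy. No test that passes the informed forecaster on a set dense in total variation has this property. Given a prior with average $\bar\mu$, the forecaster could report a non-exceptional distribution within $\epsilon$ of $\bar\mu$ and pass with probability at least $1-\epsilon$. The distributions in Proposition 3 must therefore depend on the strategy, as they do for the tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009). In particular, on realizations where hits have positive lower density, $T_\nu$ asks only for ordinary calibration.

The informed forecaster, on the other hand, can be protected under any given prior. If the prior has average $\bar\mu$, replace $n^2$ in the definition of the deadlines by an integer $c_n\ge n^2$ with $\bar\mu(c_n<r_n<\infty)\le2^{-n}$. By the Borel–Cantelli lemma, the exceptional set then has prior probability zero. The proofs of Propositions 1–3 are unchanged.

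Like the test of Sandroni and Shmaya (2014), ours reads individual forecasts to unlimited precision. This cannot be avoided if the exceptional set is to be category I in every disputed segment. Suppose that the verdict of such a Borel prequential test does not change as the first forecast ranges over an open interval $J\subseteq(0,1)$. Fix all later forecasts. The resulting distributions form a disputed segment and are mutually absolutely continuous, so either all of them are exceptional or none is. Hence none is. Replacing the first forecast by a fixed point of $J$ then yields a test with an empty exceptional set. By Shmaya's theorem that test is manipulable, and so is the original one. We do not know whether a prescribed finite precision in each period would suffice for the total variation conclusion of Corollary 1 alone.
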